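# When do scores from contests rank correctly?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scores from contests are derived from Luce's choice axiom, but they are often used only to rank. This article determines the schedules on which the ranking survives a failure of the axiom. We fix a connected schedule among three or more teams and work with expected outcomes. The schedule is *safe* if the scores order the teams by ability under every ordinal rule for dividing the prize. We prove that a schedule is safe if and only if it is a star in which every leaf plays the same mix of contests, or it satisfies an explicit system of proportionality equations. On any other schedule, splitting an arbitrarily small fixed fraction of each prize equally reverses some pair of teams for some abilities. When each participant has one entry, the safe schedules are stars, paired comparisons with product frequencies, and schedules that hold all contests of a given size equally often. If these contests also have a common size, the same list applies to Thurstone's model alone. Finally, we characterize the rankings that a scheduler can induce when unequal entries are allowed. They make up all but a fraction $O(1/n)$ of the rankings of $n$ teams.

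## 1. INTRODUCTION

An analyst who scores students, candidates or teams often cares more about their order than about the numbers. She may doubt that her model of outcomes is exactly right and still expect it to place better objects above worse ones. This paper asks when that expectation is justified for the scoring method of Schnakenberg and Penn (2013).

Their method applies to *contests*, in which any set of teams, each with any quantity of entries, divides a prize. It assumes that expected shares are proportional to ability. It then finds the scores under which every team's predicted total winnings equal its actual winnings. In their first footnote the authors assert that proportionality is unnecessary for ranking: students will be ranked correctly as long as grades increase with performance relative to one's classmates.

An example shows that this depends on the schedule. Four students have abilities 18, 6, 2 and 1. Every teacher awards 25 points, plus 25 times the ratio of the student's ability to the class mean. There are three classes:

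| Class | Students | Grades |
|---|---|---|
| 1 | 1, 2 | 62.5, 37.5 |
| 2 | 2, 3 | 62.5, 37.5 |
| 3 | 1, 4 | 72.4, 27.6 |

The classes form a tree, so the scores reproduce the ratio of grades in each class. These ratios are $5/3$, $5/3$ and $55/21$, and we obtain:

| Student | Ability | Average grade | Score |
|---|---|---|---|
| 1 | 18 | 67.4 | 25/9 |
| 2 | 6 | 50.0 | 5/3 |
| 3 | 2 | 37.5 | 1 |
| 4 | 1 | 27.6 | 35/33 |

Student 4 outscores a student who is twice as able. There is no noise in these data, and average grades give the correct order.

On which schedules, then, is the footnote's assertion true? We answer this question for all connected schedules. Theorem 1 gives a necessary and sufficient condition for a given pair of teams, and Theorem 2 classifies the schedules on which every pair meets it. On those schedules the ranking has a closed form. On every other schedule, the kind of grading rule used above produces a reversal for some abilities, however small the constant added to the grades. Theorem 3 shows that, apart from stars, the safe schedules in which every contest omits some team are linear combinations of simple lotteries.

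The remaining results concern the extent of the failure. Theorem 4 shows that, for single-entry contests of a common size, Gaussian performance noise defeats the scores on exactly the same schedules. Theorem 5 describes all the rankings that a choice of schedule can produce.

## 2. PREVIOUS APPROACHES TO RANKING UNDER MISSPECIFICATION

For paired comparisons, contest scores are those of Zermelo (1929), Bradley and Terry (1952), Ford (1957) and Jech (1983). In a round robin they rank teams by total wins. Bühlmann and Huber (1963) study when ranking by wins is optimal, and Shah and Wainwright (2018) show that it succeeds far outside the Bradley-Terry model.

The closest results to ours are sufficient conditions of this kind. Building on Rajkumar and Agarwal (2014), Siththaranjan, Laidlaw and Hadfield-Menell (2024) prove that a Bradley-Terry fit to uniformly sampled pairs reproduces the Borda ranking. They deduce that it recovers the true order under independent, identically distributed noise. The survey of Halpern et al. (2026) states the Borda equivalence when both members of a pair are drawn from an arbitrary common distribution. Szczecinski (2026) shows, for a family of ordinal models, that two teams who meet every third team equally often are ordered by their points.

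Failures have also been documented. Makur and Singh (2024) show that Bradley-Terry and Borda rankings can disagree when the model is false. Ge et al. (2024) show that Bradley-Terry fits restricted to linear reward functions can violate unanimity. Crippa and Fedchenko (2024) ask a different question: what the full array of pairwise winning probabilities reveals about the ranking when the link function is unknown. In regression, Ruud (1983) gives conditions on the design under which a misspecified choice model is consistent up to scale.

We know of no earlier characterization of the schedules that guarantee a correct ranking, even for pairs. Our results supply the converse to the pairwise sufficient conditions. They also cover contests of any size and with any entries, where new safe schedules appear.

## 3. THE MODEL

There is a set $N$ of $n\ge3$ teams. The scoring model depends on entries only through their proportions, so a *contest* is a vector $t\in\mathbb R^n_+$ with $\sum_l t_l=1$ and at least two positive coordinates. It has *single entries* if its positive coordinates are equal. In that case we identify it with its set of participants.

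A *schedule* gives positive weights $w(t)$ to finitely many contests and weight zero to the rest. Two teams *meet* if they take part in a common scheduled contest. We assume throughout that the resulting graph $G$ is connected.

A *table* lists the expected division $r(t)$ of a unit prize in each scheduled contest, with $r_l(t)>0$ exactly when $t_l>0$. A participant's *grade* is its share per entry, $g_l(t)=r_l(t)/t_l$. Actual and predicted totals are

$$A_l=\sum_t w(t)r_l(t),\qquad E_l(v)=\sum_t w(t)\frac{t_lv_l}{t\cdot v}.$$

The *scores* are the positive solution $v$ of $E(v)=A$. We write $A^0=E(1,\dots,1)$ for the totals when all grades are equal, and $\Delta=A-A^0$ for *net winnings*. Note that $\sum_l\Delta_l=0$.

Schnakenberg and Penn prove that scores exist and are unique up to scale. We need a little more. Let $\Lambda(y)=\sum_t w(t)\log(t\cdot e^y)$, let $L$ be its Hessian at $0$, and let $e_l$ be the $l$th unit vector.

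**Lemma 1** *For every table, $\Lambda(y)-A\cdot y$ has a minimizer, unique up to an additive constant, on each linear subspace containing the constant vectors. On $\mathbb R^n$ the minimizer is $\log v$. For $i\neq j$, $\log(v_i/v_j)$ is a smooth function of $A$. Its derivative at $A^0$ in a direction $\Delta$ is $\xi\cdot\Delta$, where $L\xi=e_i-e_j$ and $\xi_i>\xi_j$.*

*Proof:* The gradient of $\Lambda$ is $E(e^y)$. Its Hessian is a Laplacian of $G$ with positive edge weights, so $\Lambda$ is strictly convex modulo constants. Each term $\log(t\cdot e^y)-r(t)\cdot y$ is at least a constant plus a positive multiple of the range of $y$ over the participants in $t$. Since $G$ is connected, the objective is coercive modulo constants. This gives the minimizers. The inverse function theorem, applied within the hyperplane $\sum_lA_l=\sum_tw(t)$, gives smoothness and the derivative. Finally, $\xi_i-\xi_j=\xi^\top L\xi>0$. □

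A *rule* assigns a table to each vector $u$ of positive abilities. Luce's (1959) rule is $g_l(t)=u_l/(t\cdot u)$, under which $v=u$. A *relative grading rule* makes $g_l(t)$ proportional, within each contest, to $f(u_l/(t\cdot u))$ for a positive, strictly increasing function $f$. This is how we read the footnote's hypothesis. One example will be important. For $0<\varepsilon<1$, the *$\varepsilon$-lapse rule* splits a fraction $\varepsilon$ of the prize equally among entries:

$$g_l(t)=\varepsilon+(1-\varepsilon)\frac{u_l}{t\cdot u},\qquad\text{so that}\qquad A=A^0+(1-\varepsilon)\big(E(u)-A^0\big).\tag{1}$$

The example in Section 1 has $\varepsilon=1/2$.

**Definitions:** *Dominance, ordinal rules and safety.*

1. Team $i$ *dominates* team $j$ in a table if $g_i(t)>g_j(t')$ whenever $t$ and $t'$ are scheduled contests that agree outside $\{i,j\}$, with $t_i>0$, $t'_j>0$ and $t_i\ge t'_i$. We allow $t=t'$.
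2. A rule is *ordinal* if $u_i>u_j$ implies that $i$ dominates $j$.
3. A schedule is *safe for $\{i,j\}$* if, in every table in which one of the two dominates the other, the dominating team has the strictly higher score. It is *safe* if it is safe for every pair.

Dominance says that $i$ earns more than $j$ against the same third parties. On a safe schedule every ordinal rule leads to a correct ranking. Theorem 1 will show that the converse also holds.

**Lemma 2** *Every relative grading rule is ordinal.*

*Proof:* Let $u_i>u_j$, and take $t,t'$ as in the definition. If they have no other participants, both contain $i$ and $j$, and $g_i(t)>1>g_j(t')$.

Otherwise put $m=t_i+t_j$, $R=\sum_{l\ne i,j}t_lu_l>0$, $s=t\cdot u$ and $s'=t'\cdot u$. Then $s\ge s'$, and

$$\frac{u_i}{s}\ge\frac{u_i}{mu_i+R}>\frac{u_j}{mu_j+R}\ge\frac{u_j}{s'}.$$

Therefore

$$\frac1{g_i(t)}\le m+\sum_{l\ne i,j}t_l\frac{f(u_l/s)}{f(u_i/s)}<m+\sum_{l\ne i,j}t_l\frac{f(u_l/s')}{f(u_j/s')}\le\frac1{g_j(t')}.\qquad\square$$

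### 3.1. *Ranking one pair of teams*

Fix $i\ne j$ and call the other teams *outsiders*. A *cell* is a maximal set of scheduled contests that give every outsider the same entries. For a cell $C$, let $\nu_{Cl}$ be the entries of outsider $l$, let $m_C$ be the common value of $t_i+t_j$, and let $w(C)$ be the total weight. The cell is *active* if $m_C>0$. In that case

$$\alpha(C)=\frac{\sum_{t\in C}w(t)t_i}{w(C)\,m_C}$$

is the fraction of the pair's entries that belong to $i$. The outsiders who take part in a cell all lie in one component of $G-\{i,j\}$.

**Definition:** The pair $\{i,j\}$ is *balanced* if, for each component of $G-\{i,j\}$, all active cells involving that component have the same value of $\alpha$.

Since $G$ is connected, every component is involved in some active cell. For a balanced pair we may therefore define $\lambda\in\mathbb R^n$ as follows: $\lambda_i=1$, $\lambda_j=0$, and $\lambda_l$ is the value of $\alpha$ for the component containing outsider $l$.

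**Theorem 1** *(One pair). Fix any $\varepsilon\in(0,1)$. The following are equivalent.*

*(a) The schedule is safe for $\{i,j\}$.*

*(b) Under the $\varepsilon$-lapse rule, no ability vector gives the abler of $i$ and $j$ a strictly lower score.*

*(c) The pair is balanced.*

*(d) There is a vector $\lambda$ such that, in every table, $v_i-v_j$ has the sign of $\lambda\cdot\Delta$.*

*When these hold, the vector defined above may be used in (d).*

The main step is to derive (c) from (b). By Equation 1, the lapse rule contracts totals toward $A^0$. If it never reverses the pair, it maps the surface on which $i$ and $j$ tie into itself. A smooth surface with this property must be flat.

*Proof:* We begin with an identity. Let $\lambda$ be any vector with $\lambda_i=1$ and $\lambda_j=0$. If $u_i=u_j=u_*$, then $t\cdot u$ is constant on each cell, and

$$\lambda\cdot E(u)=\sum_C w(C)\,\frac{m_C\alpha(C)u_*+\sum_l\nu_{Cl}\lambda_lu_l}{m_Cu_*+\sum_l\nu_{Cl}u_l}.\tag{2}$$

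Here $l$ runs over outsiders, and $m_C\alpha(C)$ means $0$ for an inactive cell.

*(a) implies (b).* This follows from Lemma 2.

*(b) implies (c).* A vector with $u_i=u_j$ is a limit of vectors with $u_i>u_j$ and of vectors with $u_i<u_j$. By continuity, its lapse scores satisfy $v_i=v_j$. Thus the map $A\mapsto A^0+(1-\varepsilon)(A-A^0)$ sends $\mathcal H=\{E(u):u_i=u_j\}$ into itself.

Let $A\in\mathcal H$. The function $\log(v_i/v_j)$ vanishes at $A^0+(1-\varepsilon)^s(A-A^0)$ for every positive integer $s$. Dividing by $(1-\varepsilon)^s$ and letting $s\to\infty$, Lemma 1 gives $\xi\cdot(A-A^0)=0$. Put $\lambda_l=(\xi_l-\xi_j)/(\xi_i-\xi_j)$. Then the right side of Equation 2 is a constant rational function of $u_*$ and the outsiders' abilities.

Its denominators are distinct linear forms whose coefficients sum to one, so no two are proportional. Clear the denominators and restrict to the hyperplane on which one of them vanishes. The corresponding numerator must vanish there too. Hence each numerator is a constant $\lambda_C$ times its denominator. This says that $\lambda_l=\lambda_C$ for each outsider taking part in $C$, and that $\alpha(C)=\lambda_C$ if $C$ is active. Two outsiders who meet share a cell, so $\lambda$ is constant on components. The pair is balanced.

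*(c) implies (d).* Use the vector $\lambda$ of a balanced pair. Each fraction in Equation 2 is then a constant $\lambda_C$, so

$$\lambda\cdot E(u)=\sum_Cw(C)\lambda_C=\lambda\cdot A^0\qquad\text{whenever }u_i=u_j.\tag{3}$$

Given a table, let $\tilde y$ minimize $\Lambda(y)-A\cdot y$ subject to $y_i=y_j$. Then $A-E(e^{\tilde y})=\tau(e_i-e_j)$ for some number $\tau$. Taking the inner product with $\lambda$ and using Equation 3 gives $\tau=\lambda\cdot\Delta$.

If $\tau=0$, then $e^{\tilde y}$ is the score vector and $v_i=v_j$. Otherwise, with $y=\log v$, strict convexity gives

$$0<(y-\tilde y)\cdot\big(E(e^y)-E(e^{\tilde y})\big)=\tau(y_i-y_j).$$

*(d) implies (b).* Apply (d) to Luce's table at $u$. It shows that $\lambda\cdot(E(u)-A^0)$ has the sign of $u_i-u_j$. By Equation 1, so does $\lambda\cdot\Delta$ under the lapse rule.

*(c) implies (a).* By symmetry, suppose that $i$ dominates $j$. We show that $\lambda\cdot\Delta>0$. Shares sum to one, so Equation 3 gives

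$$\lambda\cdot\Delta=\sum_C\sum_{t\in C}w(t)\big[(1-\lambda_C)r_i(t)-\lambda_Cr_j(t)\big].$$

A cell contributes zero if it is inactive or if $\alpha(C)\in\{0,1\}$.

For any other cell, write $\alpha=\alpha(C)$. Let $\pi^+$ and $\pi^-$ be the probability distributions on $C$ proportional to $w(t)t_i$ and $w(t)t_j$. The cell contributes

$$w(C)\,m_C\,\alpha(1-\alpha)\big(\mathbb E_{\pi^+}g_i-\mathbb E_{\pi^-}g_j\big).$$

The likelihood ratio of $\pi^+$ to $\pi^-$ is proportional to $t_i/(m_C-t_i)$, which increases with $t_i$. We can therefore couple $t\sim\pi^+$ and $t'\sim\pi^-$ so that $t_i\ge t'_i$. By dominance, the contribution is positive.

It remains to find one such cell. If $i$ and $j$ meet, take the cell in which they do. If not, some component of $G-\{i,j\}$ is adjacent to both, and its value of $\alpha$ lies strictly between $0$ and $1$. □

A failure of safety cannot be repaired by processing the totals differently.

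**Corollary 1** *If $\{i,j\}$ is not balanced, then for every $\varepsilon\in(0,1)$ there are a Luce table and an $\varepsilon$-lapse table with identical totals, whose abilities order $i$ and $j$ in opposite ways. No method that uses only the schedule and the totals ranks the pair correctly in both.*

*Proof:* Take abilities that violate (b), with scores $v$. Luce's table at abilities $v$ has the same totals. □

### 3.2. *Ranking all teams*

**Definitions:** *Star and proportional schedules.*

1. A schedule is a *star* if some team $c$ faces exactly one other team in every contest, and all other teams play the same mix of contests against it. That is, $w(\theta e_l+(1-\theta)e_c)=a_l\rho(\theta)$ for some function $\rho$ and numbers $a_l>0$, $l\ne c$.
2. A schedule is *proportional*, with weights $a_1,\dots,a_n>0$, if for every pair $\{i,j\}$ and every cell $C$ in which an outsider takes part,

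$$\frac1{a_i}\sum_{t\in C}w(t)t_i=\frac1{a_j}\sum_{t\in C}w(t)t_j.\tag{4}$$

**Theorem 2** *(Classification). A schedule is safe if and only if it is a star or is proportional. In either case, and for every table, the scores rank the teams in the order of $\Delta_l/a_l$, where the center of a star is assigned the value $0$.*

*Proof:* In a proportional schedule, every active cell with an outsider has $\alpha=a_i/(a_i+a_j)$. The pair is therefore balanced, and

$$\lambda\cdot\Delta=(1-\alpha)\Delta_i-\alpha\Delta_j=\frac{a_ia_j}{a_i+a_j}\Big(\frac{\Delta_i}{a_i}-\frac{\Delta_j}{a_j}\Big).$$

The same calculation applies to two leaves of a star. For the center $c$ and a leaf $j$, every active cell with an outsider has $\alpha=1$, and $\lambda\cdot\Delta=-\Delta_j$. Theorem 1 now gives safety and the ranking.

Conversely, suppose that every pair is balanced. Let $\omega_{il}=\sum_tw(t)t_it_l$, which is positive exactly when $i$ and $l$ meet. For a pair $\{i,j\}$ and an outsider $l$, summing over cells gives

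$$\omega_{il}=\lambda_l(\omega_{il}+\omega_{jl}).\tag{5}$$

Since $\lambda$ is constant on components, we obtain the following fact.

(∗) If outsiders $l$ and $l'$ meet, and $l$ meets one member of the pair but not the other, then $l'$ does not meet that other member.

Suppose first that $G$ is not complete. Then some team $c$ meets two teams $i$ and $j$ that do not meet each other. We claim that $j$ meets no team $l\ne c$. If it did, one of three cases would hold.

- If $l$ meets $i$, then (∗) fails for the pair $\{c,j\}$ and the outsiders $i,l$.
- If $l$ meets $c$ but not $i$, then (∗) fails for the pair $\{i,j\}$ and the outsiders $l,c$.
- If $l$ does not meet $c$, then (∗) fails for the pair $\{i,l\}$ and the outsiders $c,j$.

Thus $j$ is a leaf, and by symmetry so is $i$. Any other neighbor of $c$ does not meet $i$, so the same argument makes it a leaf. Every contest therefore sets $c$ against one other team. Removing two leaves $i,j$ leaves $G$ connected. Balance then says that $w(\theta e_i+(1-\theta)e_c)$ and $w(\theta e_j+(1-\theta)e_c)$ are in a ratio independent of $\theta$. The schedule is a star.

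Now suppose that $G$ is complete. Then $G-\{i,j\}$ is connected, so each ordered pair has a single value $\alpha_{ij}$. By Equation 5, $q_{ij}=\alpha_{ij}/(1-\alpha_{ij})$ equals $\omega_{il}/\omega_{jl}$ for every outsider $l$. Hence $q_{ij}q_{ji}=1$, and for distinct $i,j,l$,

$$q_{ij}q_{jl}q_{li}=\frac{\omega_{il}}{\omega_{jl}}\cdot\frac{\omega_{ij}}{\omega_{il}}\cdot\frac{\omega_{jl}}{\omega_{ij}}=1.$$

It follows that $q_{ij}=a_i/a_j$ for some positive numbers $a_l$, which is Equation 4. □

### 3.3. *Constructing proportional schedules*

Normalize the weights so that $\sum_la_l=1$. A *lottery* divides the entries into blocks of sizes $m_1,\dots,m_d$ summing to one. It gives each block independently to team $l$ with probability $a_l$. We discard outcomes in which one team receives everything, and regard the remaining probabilities as a schedule.

**Theorem 3** *(Structure). Suppose that no scheduled contest includes all $n$ teams, except possibly the one with equal entries. Then the schedule is proportional with weights $a$ if and only if it is a real linear combination of lotteries with weights $a$.*

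*Moreover, if the largest contest in any proportional schedule has $d$ participants, then every set of $d$ teams is the set of participants of some scheduled contest.*

*Proof:* Encode a schedule by $W(z)=\sum_tw(t)\prod_lz_l^{t_l}$, and let

$$D_{ij}=a_i^{-1}z_i\frac{\partial}{\partial z_i}-a_j^{-1}z_j\frac{\partial}{\partial z_j}.$$

After we set $z_i=z_j$, the terms of $D_{ij}W$ are indexed by cells. The coefficient of each is the difference between the two sides of Equation 4.

Before outcomes are discarded, a lottery has $W=p_{m_1}\cdots p_{m_d}$, where $p_m=\sum_la_lz_l^m$. Since $D_{ij}p_m=m(z_i^m-z_j^m)$, the product rule shows that $D_{ij}W$ vanishes when $z_i=z_j$. The discarded terms affect only cells that are inactive or have no outsiders. Thus lotteries and their linear combinations satisfy Equation 4.

For the converse we allow $w$ to take either sign. By subtracting a multiple of the lottery with $n$ equal blocks, we may assume that contests of nonzero weight have at most $d<n$ participants. Take a contest $t$ with $d\geq2$ participants, a participant $i$ and a nonparticipant $j$. Let $t'$ be obtained by moving all of $i$'s entries to $j$. Every other contest with the same outsiders' entries has $d+1$ participants, and so has weight zero. Equation 4 therefore gives $w(t)/a_i=w(t')/a_j$.

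Thus $w(t)/\prod_{l:t_l>0}a_l$ is unchanged when a block of entries moves to an absent team. Because some team is always absent, such moves connect all placements of the same block sizes on $d$ distinct teams. (Two blocks can be exchanged in three moves.)

The lottery with these block sizes gives these placements probabilities proportional to $\prod_{l:t_l>0}a_l$, and its other outcomes have fewer participants. Subtracting multiples of finitely many lotteries therefore removes all contests with $d$ participants. Induction on $d$ completes the proof of the first claim. The invariance just established proves the second when $d<n$, and the case $d=n$ is immediate. □

The condition that $D_{ij}W$ vanish on $z_i=z_j$ is known in the theory of deformed Calogero-Moser systems as *quasi-invariance*, and the $p_m$ are generalized power sums. Sergeev and Veselov (2004) prove a related generation theorem for two classes of variables, with symmetry within each class; see also Etingof and Rains (2016). Theorem 3 assumes no symmetry, but restricts the contests that include every team. Section 4.3 shows that this restriction cannot be dropped.

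## 4. APPLICATIONS

### 4.1. *Grades, leagues and block designs*

In most data each participant has one entry. The classification then becomes a short list.

**Corollary 2** *A schedule of single-entry contests is safe if and only if one of the following holds.*

*(i) Every contest is a pair, and one team is in all of them.*

*(ii) Every contest is a pair, and $w(\{i,j\})=a_ia_j$ for all $i\neq j$ and some positive numbers $a_l$.*

*(iii) The weight of every set of teams depends only on its size.*

*Proof:* Case (i) is a star, and cases (ii) and (iii) satisfy Equation 4. Conversely, a safe schedule that is not a star is proportional. If all its contests are pairs, Equation 4 reads $w(\{i,l\})/a_i=w(\{j,l\})/a_j$. This gives (ii) after rescaling $a$.

Otherwise its largest contest has $d\ge3$ teams. By Theorem 3, every pair $\{i,j\}$ lies in a scheduled contest of size $d$. That contest is alone in its cell, because the outsiders' entries determine the size. Equation 4 gives $a_i=a_j$. It then gives $w(S\cup\{i\})=w(S\cup\{j\})$ for each nonempty set $S$ of outsiders, and (iii) follows. □

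Suppose that even one class has three or more students. The footnote's guarantee then holds only in case (iii), where the scores rank students exactly as average grades do. In particular, a balanced incomplete block design is unsafe whenever it omits some block of the given size, even though all pairs meet equally often.

### 4.2. *Feeling thermometers*

Theorem 1 identifies the comparisons that remain reliable on an unsafe schedule. In the thermometer example of Schnakenberg and Penn (their Table 1), there are two states with two districts each. Every respondent rates the President, her senator and her representative.

The two representatives from one state have only one active cell, so the schedule is safe for them. It is also safe for the President and either senator. Removing that pair leaves the senator's two representatives as isolated teams, each with $\alpha=1/2$, and one further component whose active cells contain only the President from the pair.

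The two senators, however, have active cells with $\alpha=1$ and with $\alpha=0$, all of which contain the President. The schedule is not safe for them, whatever the sample sizes in the four districts. If each respondent adds a fixed positive multiple of her mean rating to all her ratings, the resulting shares follow a lapse rule. For some likabilities the senators are then reversed.

### 4.3. *A safe schedule without symmetry*

Multiple entries allow safe schedules that do not come from lotteries. Consider three teams and fifteen contests, each with four entries:

| Entries of teams 1, 2, 3 | (1,3,0) | (0,3,1) | (1,0,3) | (0,1,3) | (2,1,1) | (1,1,2) |
|---|---|---|---|---|---|---|
| Times held | 2 | 2 | 1 | 1 | 6 | 3 |

Equation 4 holds with equal weights. For instance, in the contests where team 3 has one entry, teams 1 and 2 each have twelve entries in total. The schedule is therefore safe. By Equation 5 it determines its weights up to scale, and lotteries with equal weights treat all teams alike. This schedule does not, so it is not a combination of lotteries.

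Such examples exist for every $n\ge3$. Take the quasi-invariant of Felder and Veselov (2003),

$$Q(z)=\int_{z_1}^{z_2}\prod_{l\in N}(s-z_l)\,ds.$$

The integrand vanishes at both endpoints, so $\partial_iQ-\partial_jQ$ is divisible by $z_i-z_j$. Add to $Q$ a large multiple of the sum of all monomials of degree $n+1$, drop the one-variable terms, and read exponents as numbers of entries. The result is proportional with equal weights. It is not symmetric, since $Q$ changes sign when $z_1$ and $z_2$ are exchanged and has a nonzero term in $z_1^3z_3\cdots z_n$.

With at most $n$ whole entries per contest, the hypothesis of Theorem 3 holds automatically. Thus $n+1$ entries is the exact threshold at which proportional schedules need not be combinations of lotteries.

## 5. RELATIONSHIP TO THURSTONE'S MODEL

The classical alternative to Luce's rule is Thurstone's (1927). Each participant performs at level $x_l=\log u_l$ plus independent standard normal noise, and the best performance wins. With single entries this rule is ordinal, as one sees by exchanging the noise terms of the two teams. We now show that, for contests of a common size, it fails on every unsafe schedule.

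We first treat a general rule for single-entry contests of size $k$. Let a team's share be a smooth positive function $F(x_1;x_2,\dots,x_k)$ of its own log ability and those of its opponents. We assume that $F$ is symmetric in the opponents and that shares sum to one. Define

$$\mu_d=(-1)^d\,k\,\frac{\partial^dF}{\partial x_2\cdots\partial x_{d+1}}(0),\qquad 1\le d\le k-1.$$

Luce's rule has $\mu_d=d!/k^d$, and any rescaling of its log abilities has $\mu_d=d!\,\mu_1^d$.

**Lemma 3** *Let $3\le k<n$, and suppose that $\mu_d\ne d!\,\mu_1^d$ for $2\le d\le k-1$. Consider a schedule of single-entry contests of size $k$. If the scores under $F$ never place an abler team strictly below a less able one, then all sets of $k$ teams have equal weight.*

*Proof:* By continuity, teams of equal ability have equal scores. Write $w_S$ for the total weight of the contests that contain $S$.

Let $U$ be a proper subset of $N$, and let $x$ vanish outside $U$. We may normalize the log scores $y$ to vanish outside $U$ as well. Then $y_i=0$ whenever $x_i=0$, so $y_i$ is $x_i$ times a smooth function.

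When $U=\{i\}$, the equation for team $i$ is

$$F(x_i;0,\dots,0)=\frac{e^{y_i}}{e^{y_i}+k-1}.$$

Hence $y_i=\psi(x_i)$ for a function $\psi$ that does not depend on $i$. Shares sum to one, so $\partial_1F(0)=(k-1)\mu_1/k$, and therefore $\psi'(0)=k\mu_1$.

Now let $|U|=d$ with $2\le d\le k-1$, and let $l\notin U$. Write $x^U=\prod_{i\in U}x_i$, and let $[x^U]$ extract the Taylor coefficient of this monomial. We have

$$[x^U]A_l=(-1)^d\mu_d\,w_{U\cup\{l\}}/k.$$

Since $x_i$ divides $y_i$, only squarefree monomials $y^V$, $V\subseteq U$, contribute to $[x^U]E_l(e^y)$. The coefficient of $y^V$ in $E_l(e^y)$ is $(-1)^{|V|}|V|!\,k^{-|V|-1}w_{V\cup\{l\}}$, and $[x^U]y^U=(k\mu_1)^d$. Equating coefficients gives

$$\frac{(-1)^d}{k}\big(\mu_d-d!\,\mu_1^d\big)\,w_{U\cup\{l\}}=\sum_{\emptyset\ne V\subsetneq U}\frac{(-1)^{|V|}|V|!}{k^{|V|+1}}\;w_{V\cup\{l\}}\;[x^U]y^V.\tag{6}$$

The numbers $[x^U]y^V$ do not depend on $l$.

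We next show that all pairs meet equally often. For any proper subset $U$,

$$y_i=\psi(x_i)+\sum_{j\in U\setminus\{i\}}b_{ij}x_ix_j+O(|x|^3),$$

with coefficients $b_{ij}$ that do not depend on $U$. Giving the two teams in $U=\{i,j\}$ equal abilities shows that $b_{ij}=b_{ji}$. Doing the same for $U=\{i,j,h\}$, which is proper because $n\ge4$, shows that $b_{ih}=b_{jh}$. All the $b_{ij}$ are therefore equal.

For $d=2$, Equation 6 now reads

$$w_{\{i,j,l\}}=\kappa\big(w_{\{i,l\}}+w_{\{j,l\}}\big)$$

for a constant $\kappa$, which is nonzero because some triple is contained in a contest. The left side is symmetric in $i,j,l$. Hence $w_{\{i,l\}}=w_{\{i,j\}}$ for all distinct $i,j,l$, and $w_S$ is constant on pairs.

Finally, suppose that $w_S$ depends only on $|S|$ for $2\le|S|\le d$, where $d\le k-1$. By Equation 6, $w_{U\cup\{l\}}$ does not depend on $l\notin U$. Any two sets of size $d+1$ are linked by replacing one team at a time, so $w_S$ is constant on such sets. Induction up to size $k$ proves the lemma. □

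**Theorem 4** *(Thurstone's rule). Consider a schedule of single-entry contests of a common size $k\ge2$. Under Thurstone's rule, the scores never place an abler team strictly below a less able one if and only if the schedule is safe.*

*Proof:* Safety suffices because the rule is ordinal. For the converse, the case $k=n$ is immediate from Corollary 2. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

Suppose that $3\le k<n$. By Lemma 3 and Corollary 2, it is enough to show that $\mu_d<d!\,\mu_1^d$ for $2\le d\le k-1$. Here

$$F=\int\varphi(s-x_1)\prod_{h=2}^k\Phi(s-x_h)\,ds.$$

Differentiating gives $\mu_d=\mathbb E\,\eta(M)^d$, where $\eta=\varphi/\Phi$ and $M$ is the maximum of $k$ independent standard normals. The variable $T=-\log\Phi(M)$ is exponential with rate $k$. Write $\eta(M)=H(T)$.

We have $H(0+)=0$ and $H'(-\log\Phi(s))=s+\eta(s)$. For a standard normal $Z$, the last expression equals $\mathbb E[s-Z\mid Z\le s]>0$. Its derivative in $s$ is $\operatorname{Var}(Z\mid Z\le s)>0$. Since $-\log\Phi(s)$ decreases in $s$, the function $H$ is increasing and strictly concave.

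We finish with the single-crossing argument of Karlin and Novikoff (1963). The difference $H(T)-k\mu_1T$ has mean zero. By strict concavity it changes sign once, from positive to negative, at some point $T_0$. Factor

$$H(T)^d-(k\mu_1T)^d=\big(H(T)-k\mu_1T\big)J(T),$$

where $J$ is strictly increasing for $d\ge2$. Then

$$\mu_d-d!\,\mu_1^d=\mathbb E\Big[\big(H(T)-k\mu_1T\big)\big(J(T)-J(T_0)\big)\Big]<0.$$

Now suppose that $k=2$, and write $w_{hl}=w(\{h,l\})$. The cubic Taylor coefficient of $\log(\Phi(s)/(1-\Phi(s)))$ is $\tfrac23\varphi(0)(4/\pi-1)\ne0$. The log odds of $h$ against $l$ are therefore $\beta z+\gamma z^3+O(z^5)$, where $z=x_h-x_l$ and $\gamma\ne0$. It follows that

$$A_h=E_h(e^{\beta x})+\frac\gamma4\sum_lw_{hl}(x_h-x_l)^3+O(|x|^5).$$

Fix a pair $\{i,j\}$. By Lemma 1,

$$\log\frac{v_i}{v_j}=\beta(x_i-x_j)+\frac\gamma4\sum_{\{h,l\}}w_{hl}(\xi_h-\xi_l)(x_h-x_l)^3+O(|x|^4).$$

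The left side vanishes when $x_i=x_j$, so the cubic term does too. For outsiders $h\neq l$, the coefficient of $x_h^2x_l$ gives $w_{hl}(\xi_h-\xi_l)=0$. Thus $\xi$ is constant on components of $G-\{i,j\}$. The equation $(L\xi)_h=0$ now reduces to

$$w_{hi}(\xi_h-\xi_i)+w_{hj}(\xi_h-\xi_j)=0.$$

The active cell involving $h$, if there is one, therefore has $\alpha=(\xi_h-\xi_j)/(\xi_i-\xi_j)$. Every pair is balanced. □

## 6. SOCIAL CHOICE THEORETIC ISSUES

### 6.1. *Unanimity and the representative voter*

Schnakenberg and Penn interpret their scores as the utilities of a representative voter. A minimal requirement for such a voter is that she agree with a unanimous electorate. Suppose that each voter follows Luce's rule with her own utilities, and that the same electorate judges every contest.

**Corollary 3** *The scores of every such electorate respect unanimous strict preferences if and only if the schedule is safe. On an unsafe schedule, unanimity fails for an electorate with two types of voters who have the same strict ranking of all alternatives.*

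*Proof:* If every voter prefers $i$ to $j$, then $i$ dominates $j$ in each voter's table, and hence in their average. Safety gives $v_i>v_j$.

On an unsafe schedule, choose $u$ that produces a strict reversal under the $\varepsilon$-lapse rule. By continuity we may take its coordinates to be distinct. Give a fraction $1-\varepsilon$ of the voters utilities $u_l$, and the rest utilities $u_l^\delta$. As $\delta\downarrow0$ their table converges to the lapse table, so the reversal persists for small $\delta>0$. □

### 6.2. *Which rankings can a schedule produce?*

Our last result describes what remains of the ordinal guarantee when a scheduler chooses the contests freely. Label the teams so that $u_1>\dots>u_n$. Call a strict ranking *inverted* if, for some $1\le k<n$, its top $k$ places are held by the $k$ least able teams.

**Theorem 5** *(Attainable rankings). No connected schedule yields an inverted ranking under an ordinal rule. Conversely, for each $\varepsilon\in(0,1)$ there is one ability vector at which, under the $\varepsilon$-lapse rule, every strict ranking that is not inverted results from some schedule of $n-1$ two-team contests with possibly unequal entries.*

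*Proof:* Let $S$ consist of the $k$ least able teams. Under an ordinal rule its members have the lowest grades in every contest, so $S$ receives at most $\sum_{l\in S}t_l$. Suppose that $S$ holds the top $k$ scores. Its predicted share is then at least $\sum_{l\in S}t_l$, and is strictly larger in a contest that includes teams both inside and outside $S$. Such a contest exists by connectedness. This contradicts $E(v)=A$.

For the converse, fix a ranking that is not inverted. Join two teams if it orders them correctly. This graph is connected, a known property of permutation graphs (Koh and Ree 2007) whose short proof we include. Let $K$ be the component of team $n$, and suppose that $l\notin K$. Then $l$ is ordered incorrectly against every member of $K$.

Consider an edge of $K$ between $h$ and a less able team $h'$. If $l$ is abler than $h$, it is abler than $h'$. If $l$ is abler than $h'$, it ranks below $h'$, hence below $h$, and so it is abler than $h$. Starting from team $n$, we find that $l$ is abler than every member of $K$ and ranks below all of them. This holds for every $l\notin K$, so the ranking is inverted, a contradiction.

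Put $q=2/\varepsilon$, and take abilities with $u_l/u_{l+1}=q^n/(1-\varepsilon)$. Choose target scores $v$ in the desired order, with ratio $q$ between successive places. Take a spanning tree of the graph above. On each edge, with $h$ abler than $l$, we have $q\le v_h/v_l\le q^{n-1}$.

In a contest between $h$ and $l$ with mean ability $\bar u=t\cdot u$,

$$\frac{g_h}{g_l}=\frac{\varepsilon\bar u+(1-\varepsilon)u_h}{\varepsilon\bar u+(1-\varepsilon)u_l}.$$

This ratio is below $1/\varepsilon$ at $\bar u=u_h$ and above $q^n$ at $\bar u=u_l$. Some choice of positive entries therefore makes it equal to $v_h/v_l$. Schedule this contest for each edge of the tree. Every outcome then equals its prediction under $v$, so $v$ is the score vector. □

Because the rankings are strict, the entries can be taken to be rational. The fraction of rankings that are inverted is at most $\sum_{k=1}^{n-1}\binom nk^{-1}=O(1/n)$. Thus, when abilities are sufficiently dispersed, an arbitrarily small lapse rate lets the scheduler obtain almost any ranking.

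## 7. CONCLUSIONS AND EXTENSIONS

We have characterized the connected schedules on which contest scores rank correctly under every ordinal rule. They are the stars and the proportional schedules, and on them the scores order teams by net winnings divided by a fixed weight. On all other schedules, the adjustment for strength of opposition depends on the cardinal content of Luce's axiom. Theorem 1 lets an analyst determine, from the schedule alone, which pairwise comparisons are free of this dependence.

The reversals we find occur in expected outcomes, so repeating the same contests does not remove them. They are also worst-case results: we have not estimated how often they occur at empirically plausible abilities. Two mathematical questions remain open here. We have not extended Theorem 4 to contests of mixed sizes. And although Equation 4 characterizes all proportional schedules, we have not found generators for those that include contests among all teams with unequal entries.
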